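# An optimal tradeoff between power, precision and speed in Markov jump channels at any signal speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahiri, Sohl-Dickstein and Ganguli showed that dissipated power bounds the product of precision and squared signal velocity in a physical channel, provided the signal is slower than the channel. We find the optimal form of this tradeoff at arbitrary speed. Consider a finite Markov jump channel with fastest timescale $\tau_{\min}$, read by a fixed estimator. Let $\bar R$ be the speed of the mean estimate in units of its standard deviation, averaged over a cycle. We prove that $\tau_{\min}\bar R<1$ and that the mean dissipated power is at least $k_BT\,\bar R\operatorname{artanh}(\tau_{\min}\bar R)$. This extends the slow-signal result with no loss in its constant. Two-state channels carrying small signals show that it cannot be improved at any value of $\bar R$. Detailed balance is not needed if all dissipation is counted and $\tau_{\min}$ is read from a symmetrized rate matrix. The proof rests on an exact formula for the least power with which a channel of given fastest timescale can follow a prescribed path of distributions.

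## I. Introduction

Receptors, ion channels and logic gates must report changing inputs accurately on a limited energy budget. They are often driven about as fast as they can respond. A theory of their performance should therefore relate power, precision and speed without assuming that the signal is slow.

Lahiri, Sohl-Dickstein and Ganguli [1] obtained a general relation for slow signals. They compared the thermodynamic friction tensor [2] with the Fisher information and found
$$
\mathrm{Prec}\cdot V\le \frac{\mathcal P_{\rm ex}}{k_BT\,\tau_{\min}} . \tag{1}
$$
Here $\mathrm{Prec}$ is the inverse variance of an unbiased estimator, $V$ is the squared signal velocity, $\mathcal P_{\rm ex}$ is the excess power, and $\tau_{\min}$ is the fastest relaxation time of the channel. Equation (1) holds to leading order in the signal speed. We will see that at finite speed it can fail by an arbitrarily large factor, even after averaging over a cycle.

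Many relations valid far from equilibrium have been found since. Thermodynamic uncertainty relations [3,4] and speed limits [5–7] bound dissipation through time-integrated fluctuations or the number of jumps. The quantities in (1) are instead the error of a single observation and a timescale of the channel. Information-geometric speed limits [8,9] bound $\mathrm{Prec}\cdot V$ by the temporal Fisher information, and Ref. [10] bounds that information by accumulated entropy production when the rates are constant. Ref. [11] bounds dissipation from below using the slow end of the relaxation dynamics. Other work on communication treats particular mechanisms [12,13], or symbols held long enough for the channel to settle [14].

The closest finite-speed bound we know is the thermodynamic–kinetic uncertainty relation [7]. When expressed in the variables of (1) alone, it loses a factor of two for slow signals and stays finite at the maximal speed (Appendix G).

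Here we determine the optimal tradeoff for finite Markov jump channels. With $R=\sqrt{\mathrm{Prec}\cdot V}$ and a bar denoting the average over a cycle, the dissipated power obeys
$$
\bar{\mathcal P}\;\ge\;k_BT\,\bar R\,\operatorname{artanh}(\tau_{\min}\bar R)\;\ge\;k_BT\,\tau_{\min}\bar R^{2}. \tag{2}
$$
The first inequality is optimal at every $\bar R$, and it diverges as $\bar R\to1/\tau_{\min}$. We also prove an optimal instantaneous version, which has (1) as its slow limit. Both follow from a new inequality between entropy production and information geometry that replaces the friction–information inequality of [1].

## II. Physical channels driven at finite speed

The channel has finitely many microstates, and their distribution obeys $\dot p=pK(t)$. The rate from $i$ to $j$ is $K_{ij}$, and $k_i=-K_{ii}$ is the escape rate. The rates are piecewise continuous in time and may depend on the signal $\lambda$ in any way, including through its history or velocity. We assume that $p(0)$, and hence $p(t)$, has positive entries, and that $K_{ij}>0$ exactly when $K_{ji}>0$.

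A receiver who observes the microstate $i$ reports $f_i$, where the estimator $f$ is nonconstant and independent of time. Let $m(t)$ and $v(t)$ be its mean and variance under the actual distribution $p(t)$. We define
$$
R=\frac{|\dot m|}{\sqrt v}. \tag{3}
$$
For an unbiased estimator, $m=\lambda$ and $R^2=\mathrm{Prec}\cdot V$. For a biased one, $R$ counts only the motion of the signal that reaches the receiver. In either case $R$ is the number of standard deviations that the estimate traverses per unit time.

## III. Power dissipation and the fastest timescale

The dissipated power is $\mathcal P=k_BT\sigma$, where
$$
\sigma=\sum_{i\ne j}p_iK_{ij}\ln\frac{p_iK_{ij}}{p_jK_{ji}} \tag{4}
$$
is the entropy production rate. Write $D$ for relative entropy. If the rates satisfy detailed balance with respect to $\pi(t)$, the excess power in (1) is
$$
\mathcal P_{\rm ex}=\mathcal P+k_BT\,\frac{d}{dt}D(p\|\pi).
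$$
The two powers then agree on average over a cycle, and instantaneously to leading order for slow signals. Without detailed balance, $\mathcal P$ also includes the cost of sustaining steady currents. Appendix E treats the excess part separately.

To define the fastest timescale, introduce the symmetric matrix
$$
H_{ii}=k_i,\qquad H_{ij}=-\sqrt{K_{ij}K_{ji}}\quad(i\neq j), \tag{5}
$$
and let $1/\tau_{\min}$ be its largest eigenvalue. Under detailed balance $H$ is similar to $-K$, so $\tau_{\min}$ is the shortest relaxation time, as in [1]. In general $1/\tau_{\min}$ lies between $\max_i k_i$ and $2\max_i k_i$.

Throughout, $\tau>0$ is any constant that is at most $\tau_{\min}(t)$ at the times considered. In (2), $\tau_{\min}$ means the infimum over the cycle.

## IV. From dissipation to information geometry

Extrapolate the distribution linearly for a time $\tau$, setting $q=p+\tau\dot p$.

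**Theorem 1.** *The vector $q$ is a positive probability distribution, and*
$$
\sigma\;\ge\;\frac{D(p\|q)+D(q\|p)}{\tau}\;=\;\sum_i\dot p_i\ln\Big(1+\frac{\tau\dot p_i}{p_i}\Big). \tag{6}
$$
*Conversely, let $p(t)$ be any positive, piecewise continuously differentiable path of distributions with $p+\tau\dot p>0$. It is generated by the rates $K_{ij}=q_j/\tau$ for $i\ne j$. These rates satisfy detailed balance, have the single relaxation time $\tau$, and give equality in (6) at all times.*

The proof is in Appendix B. Theorem 1 gives the exact minimum power needed to follow any path when no timescale may be shorter than $\tau$.

For slow signals under detailed balance, $\dot p\approx\dot\lambda\,\partial_\lambda\pi$. The right side of (6) then becomes $\tau F\dot\lambda^2$, where $F$ is the equilibrium Fisher information. This is the friction–information inequality of [1].

Relative entropy decreases under coarse graining, so Theorem 1 also shows that hidden states cannot save power. Given any channel, a single-timescale channel whose states are just the values of $f$ reproduces the distribution of the estimate at each time, and dissipates no more.

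Under detailed balance, (6) is equivalent to $D(p\|\pi)-D(q\|\pi)\ge D(p\|q)$. Shiraishi and Saito [15] proved an inequality of this form for the relaxed distribution $pe^{tK}$; see also [16]. Their argument splits the evolution into two stochastic half steps. We have no such splitting for $I+\tau K$, and use matrix scaling in its place.

## V. A power–precision–speed inequality at any speed

We convert (6) into a bound on estimation by applying the Cramér–Rao inequality along the segment from $p$ to $q$. Define
$$
x=\tau R,\qquad b=\tau\frac{\dot v}{v},\qquad G(x,b)=\int_0^1\frac{x^2\,ds}{1+bs-x^2s^2}. \tag{7}
$$
Note that $G(x,0)=x\operatorname{artanh}x$. A bar denotes the time average over an interval $[0,t_f]$.

**Theorem 2.** *For every channel and estimator of Section II, the following hold.*

*(a) At each time, $x^2<1+b$ and $\tau\sigma\ge G(x,b)$.*

*(b) Over any interval, $\tau\bar\sigma\ge G(\bar x,\bar b)$, where $\bar b=(\tau/t_f)\ln[v(t_f)/v(0)]$. If $v(t_f)\le v(0)$, and in particular over a cycle, then*
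$$
\tau\bar R<1\qquad\text{and}\qquad \bar{\mathcal P}\ge k_BT\,\bar R\operatorname{artanh}(\tau\bar R). \tag{8}
$$

*(c) If $v(t_f)\le v(0)$, then (8) also holds with $\bar R$ replaced by $\overline{|\dot m|}/\sqrt{\bar v}$. If in addition $|\dot m|$ is constant, it holds with $\bar R$ replaced by $(\overline{R^2})^{1/2}$.*

The proof is in Appendix C, and Appendix D extends it to multidimensional signals. For slow signals $x$ and $b$ are of first order in the speed, so $G\approx x^2$ and (a) reduces to (1). At finite speed, a channel can beat (1) at a given instant only by letting its variance grow.

**Theorem 3.** *The bounds (a) and (8) are optimal, already for two-state channels with detailed balance, $\tau_{\min}=\tau$ and an unbiased estimator.*

*(a) For every $x>0$ and $b>x^2-1$, such a channel has $\tau\sigma=G(x,b)$ at a given instant.*

*(b) For every $0<x<1$ and $\delta>0$, such a channel carries a periodic signal with $\tau\bar R=x$ and $\tau\bar\sigma\le x\operatorname{artanh}x+\delta$.*

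The construction is in Section VI A. Thus no inequality among $\bar{\mathcal P}$, $\bar R$ and $\tau_{\min}$ that holds for all cycles is stronger than (2).

In a large system $\tau_{\min}$ may be very short. For slow signals, Ref. [1] discards the modes to which the signal does not couple. At finite speed we can use the time for which the estimator remembers a jump. Let $g_{t',t}(i)$ be the expected value of $f$ at time $t$, given state $i$ at time $t'\le t$.

**Theorem 4.** *Let $K(t)$ and $p(t)$ be periodic. Suppose that every jump $i\to j$ allowed at time $t'$ satisfies*
$$
2\int_{t'}^\infty\big[g_{t',t}(j)-g_{t',t}(i)\big]^2dt\;\ge\;\tau_c\,(f_j-f_i)^2 . \tag{9}
$$
*Then, over a period, $\bar{\mathcal P}\ge k_BT\,\tau_c\,\big(\overline{|\dot m|}\big)^2/\bar v$.*

If $f$ is at all times a single mode with relaxation time $\tau_c$, up to an additive constant, then (9) holds with equality. Theorem 4 is independent of Theorem 1. It combines two known identities and inequalities, as described in Appendix F.

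## VI. Example systems

### A. Two-state channel

Take $f=\pm1$ and $p_\pm=(1\pm m)/2$, with the rates of Theorem 1. This is a spin with relaxation time $\tau$ in the field $k_BT\operatorname{artanh}(m+\Delta)$, where $\Delta=\tau\dot m$. A sender who sets $m=\lambda$ makes the estimator unbiased. Whenever $|m+\Delta|<1$,
$$
\tau\sigma=\Delta\big[\operatorname{artanh}(m+\Delta)-\operatorname{artanh}m\big]=\int_0^1\frac{\Delta^2\,ds}{1-(m+s\Delta)^2}=G(x,b). \tag{10}
$$
Here $v=1-m^2$, $x=|\Delta|/\sqrt v$ and $b=-2m\Delta/v$.

Given $x>0$ and $b$, choose $m$ with $m/\sqrt{1-m^2}=-b/(2x)$, and set $\Delta=x\sqrt v$. Then $1-(m+\Delta)^2=v(1+b-x^2)$, so the choice is admissible exactly when $b>x^2-1$. This proves Theorem 3(a).

Next let $m=\sin\vartheta$, where $\vartheta(t)$ is a triangle wave between $\pm a$ with slopes $\pm x/\tau$. Then $\tau R=x$ except at the turning points, and $|m+\Delta|\le \sin a+x<1$ for small $a$. As $a\to0$, (10) tends uniformly to $x\operatorname{artanh}x$. This proves Theorem 3(b).

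The same channel shows why (8) averages $R$ and not $R^2$. There are cycles that dissipate less than $k_BT$ in total while $\tau\int R^2dt$ is arbitrarily large (Appendix H). The direct time average of (1) is therefore false at finite speed.

### B. Particle in a moving trap

The signals in Theorem 3(b) have small amplitude. For a signal of large range, take $\lambda=ct$. Let a particle's position be redrawn at rate $1/\tau$ from the Boltzmann distribution of a harmonic trap with stiffness $\kappa$ and center $\lambda+c\tau$.

In the steady regime, the position is the trap center, minus an exponential variable of mean $c\tau$, plus an independent Gaussian of variance $k_BT/\kappa$. Hence $m=\lambda$ and $v=k_BT/\kappa+c^2\tau^2$. The power is the mean force $\kappa c\tau$ times the velocity $c$, which gives
$$
\tau\sigma=\frac{x^2}{1-x^2}. \tag{11}
$$

Dividing the line into finitely many bins gives a channel of the type in Theorem 1 that dissipates no more. On any bounded time interval, its $m$, $\dot m$ and $v$ converge to those above as the bins are refined and extended. Signals of arbitrarily large range therefore approach both the ceiling $x=1$ and the leading coefficient of (8).

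### C. Ising ring

Consider the ring of $N\ge3$ spins studied in [1], with Glauber dynamics [17] at overall rate $\alpha$ and coupling $J\ge0$. The estimator is the magnetization. Put $\beta=1/k_BT$ and $\gamma=\tanh2\beta J$. Let the field $h(t)$ be periodic, of any frequency, with $|\tanh\beta h|\le\theta_0$.

Here $\tau_{\min}$ is of order $1/(\alpha N)$. However, Theorem 4 applies to the periodic state with
$$
\tau_c=\frac{1}{\alpha(1-\gamma+2\gamma\theta_0)}, \tag{12}
$$
independently of $N$ (Appendix H). As $\theta_0\to0$, this becomes $e^{2\beta J}\cosh(2\beta J)/\alpha$, the timescale found in [1] for a slow field passing through zero.

## VII. Discussion

For finite Markov jump channels with fixed estimators, we have found the least mean power compatible with a given fastest timescale and a given rate $\bar R$. The quadratic law of [1] survives at all speeds, with its original constant, once it is written in terms of $\bar R$. The optimal law is steeper. No amount of power lets a cyclic channel move its estimate, on average, by one standard deviation per $\tau_{\min}$.

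Some questions remain open. Fixing the whole waveform may raise the minimum power above (8). For a steady ramp we have only placed it between (8) and (11). Our bound on excess power without detailed balance is not known to be optimal. Theorems 1 and 2 also do not cover diffusions, for which $\tau_{\min}=0$, or receivers that integrate over time.

# Appendices

## A. Summary

Appendices B and C prove Theorems 1 and 2. Appendix D treats multidimensional signals, and Appendix E treats excess power without detailed balance. Appendix F proves Theorem 4. Appendix G compares our result with bounds based on dynamical activity, and Appendix H completes the examples.

## B. Relating dissipation and information geometry

We prove Theorem 1. The scaling below is the symmetric form of Sinkhorn scaling [18]. The idea of combining it with a positive semidefinite kernel comes from the proof by Feydy et al. [19] that Sinkhorn divergences are nonnegative.

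**Step 1: two matrices.** For any real vector $z$,
$$
\Big|\sum_{i\ne j}\sqrt{K_{ij}K_{ji}}\,z_iz_j\Big|\le\frac12\sum_{i\ne j}\big(K_{ij}z_i^2+K_{ji}z_j^2\big)=\sum_ik_iz_i^2 .
$$
Hence $0\preceq H\preceq2(\max_i k_i)I$. Define
$$
W=I+\tau K,\qquad M=I-\tau H .
$$
Since $\tau\le\tau_{\min}$, we have $0\preceq M\preceq I$.

Each $M_{ii}=W_{ii}=1-\tau k_i$ is strictly positive. Indeed, if $M_{ii}=0$, positive semidefiniteness forces row $i$ of $M$ to vanish. Then $K_{ij}K_{ji}=0$ for all $j\ne i$, so $k_i=0$ and $M_{ii}=1$, a contradiction.

Thus $W$ is a stochastic matrix, $q=pW$ is positive, and $M_{ij}=\sqrt{W_{ij}W_{ji}}$ for all $i,j$. Sums over pairs below run over the symmetric set on which $W_{ij}>0$. The joint distribution $\Gamma_{ij}=p_iW_{ij}$ has marginals $p$ and $q$, and
$$
\tau\sigma=\sum_{ij}\Gamma_{ij}\ln\frac{p_iW_{ij}}{p_jW_{ji}} . \tag{13}
$$

**Step 2: scaling.** Because $M$ has nonnegative entries, on the positive orthant
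$$
\tfrac12u^{\mathsf T}Mu-\sum_ip_i\ln u_i\;\ge\;\sum_i\big(\tfrac12M_{ii}u_i^2-p_i\ln u_i\big).
$$
The right side diverges at the boundary and at infinity. The left side therefore has a minimizer $u>0$, at which
$$
u_i\,(Mu)_i=p_i\quad\text{for all }i. \tag{14}
$$
Summing over $i$ gives $u^{\mathsf T}Mu=1$. Since $M^2\preceq M$, it follows that
$$
\|Mu\|_2\le1. \tag{15}
$$
We now bound the quantity $S=\sum_ip_i\ln(u_i^2/p_i)$ from both sides.

**Step 3: $S\ge D(p\|q)$.** By (14), $\Gamma'_{ij}=u_iM_{ij}u_j$ is a symmetric joint distribution with both marginals equal to $p$. Therefore
$$
D(\Gamma'\|\Gamma)=\sum_{ij}\Gamma'_{ij}\Big[\ln\frac{u_iu_j}{p_i}+\frac12\ln\frac{W_{ji}}{W_{ij}}\Big]=S,
$$
because the second term in the bracket is antisymmetric. Passing to the marginals in $j$ can only decrease relative entropy, so $S\ge D(p\|q)$.

**Step 4: $\tau\sigma\ge S+D(q\|p)$.** Let $\mu_{ij}=u_iM_{ij}\sqrt{q_j}$. By the Cauchy–Schwarz inequality and (15),
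$$
\sum_{ij}\mu_{ij}=\sum_j(Mu)_j\sqrt{q_j}\le1 .
$$
Jensen's inequality then gives $\sum_{ij}\Gamma_{ij}\ln(\Gamma_{ij}/\mu_{ij})\ge0$. Now
$$
\frac{\Gamma_{ij}^2}{\mu_{ij}^2}=\frac{p_iW_{ij}}{p_jW_{ji}}\cdot\frac{p_j}{q_j}\cdot\frac{p_i}{u_i^2}.
$$
Take logarithms, average over $\Gamma$ and use (13). The result is
$$
0\le\tau\sigma-D(q\|p)-S .
$$
Steps 3 and 4 together prove (6).

**Equality.** With $K_{ij}=q_j/\tau$, the master equation reads $\dot p=(q-p)/\tau$, which the given path solves. Detailed balance holds with $\pi=q$, and every nonzero eigenvalue of $K$ is $-1/\tau$. Finally,
$$
\tau\sigma=\sum_{ij}p_iq_j\ln\frac{p_iq_j}{p_jq_i}=D(p\|q)+D(q\|p).\qquad\blacksquare
$$

## C. The Cramér–Rao bound at finite speed

We prove Theorem 2. The instantaneous step follows Nishiyama and Sason [20], who bound relative entropy in terms of means and variances by integrating along a segment.

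For $0\le s\le1$, the distribution $p^s=p+s\tau\dot p$ is positive by Theorem 1. Its Fisher information with respect to $s$ is $F_s=\tau^2\sum_i\dot p_i^2/p_i^s$. Direct integration gives
$$
\int_0^1F_s\,ds=D(p\|q)+D(q\|p)\le\tau\sigma. \tag{16}
$$

Put $\Delta=\tau\dot m$. Under $p^s$, the estimator has mean $m+s\Delta$. Since $\sum_i\dot p_i(f_i-m)^2=\dot v$, its variance is
$$
v_s=v+s\tau\dot v-s^2\Delta^2=v\,(1+bs-x^2s^2). \tag{17}
$$
This is positive because $f$ is nonconstant. Taking $s=1$ gives $x^2<1+b$.

Applying the Cauchy–Schwarz inequality to $\Delta=\sum_i\tau\dot p_i(f_i-m-s\Delta)$ gives
$$
F_s\ge\Delta^2/v_s . \tag{18}
$$
Equations (16)–(18) prove (a).

For time averages, choose any positive continuous weight $\varphi=\varphi(v)$ and set
$$
X=\frac{\overline{\varphi|\Delta|}}{\big(\overline{\varphi^2v}\big)^{1/2}},\qquad B=\frac{\tau\,\overline{\varphi^2\dot v}}{\overline{\varphi^2v}} .
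$$
Since $\overline{\varphi^2\Delta^2}\ge(\overline{\varphi|\Delta|})^2$, Eq. (17) gives
$$
0<\overline{\varphi^2v_s}\le\overline{\varphi^2v}\;(1+Bs-X^2s^2).
$$
In particular $X^2<1+B$. The Cauchy–Schwarz inequality in time yields
$$
\overline{F_s}\;\ge\;\overline{\Delta^2/v_s}\;\ge\;\frac{(\overline{\varphi|\Delta|})^2}{\overline{\varphi^2v_s}}\;\ge\;\frac{X^2}{1+Bs-X^2s^2}. \tag{19}
$$
Integrating over $s$ gives $\tau\bar\sigma\ge G(X,B)$.

Now $\overline{\varphi^2\dot v}=t_f^{-1}\int_{v(0)}^{v(t_f)}\varphi(w)^2\,dw$, so $v(t_f)\le v(0)$ implies $B\le0$. In that case $X<1$, and
$$
G(X,B)\ge G(X,0)=X\operatorname{artanh}X .
$$

It remains to choose the weight. Taking $\varphi=v^{-1/2}$ gives $X=\bar x$ and $B=\bar b$, which proves (b). Taking $\varphi=1$ gives $X=\tau\overline{|\dot m|}/\sqrt{\bar v}$. If $|\dot m|$ is constant, taking $\varphi=1/v$ gives $X=\tau(\overline{R^2})^{1/2}$. These two choices prove (c). $\blacksquare$

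## D. Multidimensional signals

Let $f$ take values in $\mathbb R^n$ and have covariance matrix $\Sigma$. Theorem 2 holds unchanged if $|\dot m|$ is the Euclidean norm and $v=\operatorname{tr}\Sigma$. Equation (17) now gives the total variance under $p^s$, with $\Delta^2=|\Delta|^2$. To obtain (18), apply the scalar argument to the component of $f$ along $\Delta$, whose variance is at most $v_s$. The rest of the proof is the same.

There is also a matrix version when $\Sigma$ is invertible. Put $C_s=\Sigma+s\tau\dot\Sigma$. The covariance under $p^s$ is $C_s-s^2\Delta\Delta^{\mathsf T}$, which is positive definite. The multivariate Cramér–Rao inequality and the Sherman–Morrison formula give
$$
\tau\sigma\ge\int_0^1\frac{y_s\,ds}{1-s^2y_s},\qquad y_s=\Delta^{\mathsf T}C_s^{-1}\Delta .
$$
For slow signals this reduces to $\sigma\ge\tau\,\dot m^{\mathsf T}\Sigma^{-1}\dot m$, the multidimensional bound of [1].

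## E. Excess power for channels with non-equilibrium steady states

Let $\pi(t)>0$ be stationary for $K(t)$. The excess, or Hatano–Sasa [21], entropy production rate is $\sigma_{\rm ex}=-\sum_i\dot p_i\ln(p_i/\pi_i)$. Since $\pi W=\pi$, monotonicity of relative entropy gives
$$
\tau\sigma_{\rm ex}=D(p\|\pi)-D(q\|\pi)+D(q\|p)\ge D(q\|p)=\int_0^1(1-s)F_s\,ds .
$$
The last equality is Taylor's formula for $s\mapsto D(p^s\|p)$, whose second derivative is $F_s$. If $v(t_f)\le v(0)$, Eq. (19) then gives
$$
\tau\bar\sigma_{\rm ex}\ge\bar x\operatorname{artanh}\bar x+\tfrac12\ln(1-\bar x^2)\ge\tfrac12\bar x^2 .
$$
This holds at any speed. For slow signals it does not supersede the corresponding bound in [1], which uses a different timescale.

## F. Channels with fast modes

We prove Theorem 4. The first ingredient is the short-time uncertainty relation; see [7]. The second is the martingale decomposition of a variance into squared responses to jumps, which also underlies dynamical fluctuation–response relations [22,23]. We derive both.

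Let
$$
Q=\sum_{i\ne j}p_iK_{ij}(f_j-f_i)^2 .
$$
We have $\dot m=\sum_{i<j}(p_iK_{ij}-p_jK_{ji})(f_j-f_i)$. For positive $a,a'$ we also have $(a-a')\ln(a/a')\ge2(a-a')^2/(a+a')$. The Cauchy–Schwarz inequality therefore gives $\dot m^2\le\sigma Q/2$, and a second application in time gives
$$
\big(\overline{|\dot m|}\big)^2\le\bar\sigma\,\bar Q/2. \tag{20}
$$

The backward equation $\partial_{t'}g_{t',t}=-K(t')g_{t',t}$ implies
$$
\frac{\partial}{\partial t'}\sum_ip_i(t')\,g_{t',t}(i)^2=\sum_{i\ne j}p_i(t')K_{ij}(t')\big[g_{t',t}(j)-g_{t',t}(i)\big]^2=:U(t',t).
$$
The sum being differentiated equals $v(t)+m(t)^2$ at $t'=t$. It is at least $m(t)^2$ at every earlier time, because $\sum_ip_i(t')g_{t',t}(i)=m(t)$. Thus
$$
v(t)\ge\int_0^\infty U(t-r,t)\,dr .
$$

The function $U$ is nonnegative and is unchanged when both arguments shift by a period. Averaging over a period and using (9),
$$
\bar v\ge\overline{\int_0^\infty U(t',t'+r)\,dr}\ge\frac{\tau_c}{2}\,\bar Q .
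$$
Combining this with (20) proves the theorem. $\blacksquare$

## G. Comparison with bounds based on dynamical activity

Let $A=\sum_ip_ik_i$ be the activity. Applied to $f$, the short-time relation of Vo, Van Vu and Hasegawa [7, Eq. (20)] reads
$$
\sigma\ge2A\,y\operatorname{artanh}y,\qquad y=\frac{|\dot m|}{\sqrt{AQ}} . \tag{21}
$$
The right side decreases with both $A$ and $Q$.

Suppose that $\dot v=0$ and that only $\tau$ and $x$ are known. Then $A\le1/\tau$. Also, $\tau Q$ is the mean of $(f_j-f_i)^2$ under $\Gamma$. The variances of $f$ under the two marginals of $\Gamma$ are $v$ and $v(1-x^2)$, and the means differ by $\Delta$. Hence, with $\chi=\sqrt{1-x^2}$,
$$
\tau Q\le\Delta^2+v(1+\chi)^2=2v(1+\chi).
$$

Both estimates can be approached at once. Take two pairs of states $\{1,2\}$ and $\{3,4\}$, each relaxing with time $\tau$. Let $p\to(\tfrac12,0,\tfrac12,0)$ and $q\to(0,\tfrac12,0,\tfrac12)$, with $f=(1,\,x-\chi,\,-1,\,x+\chi)$.

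Eliminating $A$ and $Q$ from (21) therefore gives only
$$
\tau\sigma\ge2y\operatorname{artanh}y,\qquad y^2=\frac{1-\chi}{2}.
$$
This is asymptotic to $x^2/2$ for small $x$ and tends to about $1.25$ as $x\to1$. The optimal value $x\operatorname{artanh}x$ is asymptotic to $x^2$ and diverges. Equation (21) remains complementary to ours when $A$ and $Q$ can be measured.

## H. Example systems: further details

### 1. Failure of the direct time average of (1)

Use the two-state channel of Theorem 1 with $f\in\{0,1\}$. Then $v=m(1-m)$ and
$$
\sigma=\dot m\,[\ell(m+\tau\dot m)-\ell(m)],\qquad \ell(z)=\ln\frac{z}{1-z}.
$$
Lower $m$ from $1/4$ to $\epsilon$ with $\tau\dot m=-m/2$. Then raise it back with $\tau\dot m=1/4$.

In the first stage the bracket has magnitude $\ln[(2-m)/(1-m)]<1$. In the second it is at most $\ln(1/m)$, because $m+\tau\dot m\le1/2$. Over the cycle,
$$
\int\sigma\,dt\le\frac14+\int_0^{1/4}\ln\frac1m\,dm<1 .
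$$
The second stage alone gives
$$
\tau\int R^2dt\ge\frac14\int_\epsilon^{1/4}\frac{dm}{m}=\frac14\ln\frac1{4\epsilon},
$$
which diverges as $\epsilon\to0$.

### 2. Ising ring

With $\theta=\tanh\beta h$, the spin $z_n=\pm1$ flips at rate
$$
w_n=\frac\alpha2\,(1-\theta z_n)\Big(1-\frac\gamma2z_n(z_{n-1}+z_{n+1})\Big).
$$
Let $f=\sum_nz_n$ and $C=\sum_nz_nz_{n+1}$. Then
$$
Kf=-2\sum_nz_nw_n=-\alpha\big[(1-\gamma)f-N\theta+\gamma\theta C\big].
$$

For $\gamma\ge0$, upward flip rates increase with the neighboring spins, and downward rates decrease. The basic coupling [24, Ch. III] therefore preserves the sitewise order of two copies driven by the same field.

Start the copies at time $t'$ in configurations that differ at one spin. Write $\delta f\ge0$ and $\delta C$ for the value in the upper copy minus that in the lower. Raising one spin increases $f$ by 2 and changes $C$ by at most 4, so $|\delta C|\le2\,\delta f$ at all times. Hence
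$$
\frac{d}{dt}\mathbb E\,\delta f\ge-\alpha(1-\gamma+2\gamma\theta_0)\,\mathbb E\,\delta f .
$$
It follows that $|g_{t',t}(j)-g_{t',t}(i)|\ge e^{-(t-t')/\tau_c}|f_j-f_i|$, with $\tau_c$ given by (12). This implies (9).

## References

[1] S. Lahiri, J. Sohl-Dickstein and S. Ganguli, "A universal tradeoff between power, precision and speed in physical communication," arXiv:1603.07758.

[2] D. A. Sivak and G. E. Crooks, Phys. Rev. Lett. **108**, 190602 (2012).

[3] A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015).

[4] T. Koyuk and U. Seifert, "Thermodynamic uncertainty relation for time-dependent driving," arXiv:2005.02312.

[5] N. Shiraishi, K. Funo and K. Saito, "Speed limit for classical stochastic processes," arXiv:1802.06554.

[6] A. Dechant, "Minimum entropy production, detailed balance and Wasserstein distance for continuous-time Markov processes," arXiv:2110.01141.

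[7] V. T. Vo, T. Van Vu and Y. Hasegawa, "Unified thermodynamic–kinetic uncertainty relation," arXiv:2203.11501.

[8] S. Ito and A. Dechant, "Stochastic time-evolution, information geometry and the Cramér–Rao bound," arXiv:1810.06832.

[9] S. B. Nicholson, L. P. García-Pintos, A. del Campo and J. R. Green, Nat. Phys. **16**, 1211 (2020).

[10] T. Nishiyama and Y. Hasegawa, "Unified speed limits in classical and quantum dynamics via temporal Fisher information," arXiv:2504.04790.

[11] R. Bao, C. Du, Z. Cao and Z. Hou, "Universal trade-off between irreversibility and intrinsic timescale in thermal relaxation with applications to thermodynamic inference," arXiv:2303.06428.

[12] G. Lan, P. Sartori, S. Neumann, V. Sourjik and Y. Tu, Nat. Phys. **8**, 422 (2012).

[13] S. J. Bryant and B. B. Machta, Phys. Rev. Lett. **131**, 068401 (2023).

[14] N. Freitas, P. E. Harunari and M. Esposito, "Thermodynamic efficiency of communication channels," arXiv:2609.25934.

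[15] N. Shiraishi and K. Saito, "Information-theoretical bound of the irreversibility in thermal relaxation processes," arXiv:1902.04857.

[16] Á. M. Alhambra and M. P. Woods, "Dynamical maps, quantum detailed balance and Petz recovery map," arXiv:1609.07496.

[17] R. J. Glauber, J. Math. Phys. **4**, 294 (1963).

[18] R. Sinkhorn, Ann. Math. Statist. **35**, 876 (1964); A. W. Marshall and I. Olkin, Numer. Math. **12**, 83 (1968).

[19] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," AISTATS (2019).

[20] T. Nishiyama and I. Sason, Entropy **22**, 563 (2020).

[21] T. Hatano and S. Sasa, Phys. Rev. Lett. **86**, 3463 (2001).

[22] T. Aslyamov and M. Esposito, "Dynamical fluctuation-response relations," arXiv:2604.24626.

[23] T. Van Vu, V. T. Vo, R. Bao and K. Saito, "Exact finite-time fluctuation-response relations for Markov processes: A martingale framework," arXiv:2611.26267.

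[24] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985).
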